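\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PR}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\St}{S^\star}
\newcommand{\op}{o_{\mathbb P}}
\newcommand{\Op}{O_{\mathbb P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tin}{\tau_{\rm in}}
\newcommand{\tout}{\tau_{\rm out}}
\newcommand{\spec}{{\rm spec}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title[Spectral recovery of sublinear planted sub-structures]{Sharp thresholds for spectral recovery of\\ sublinear planted sub-structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

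\begin{document}

\begin{abstract}
Dhara, Gaudio, Mossel and Sandon (2022) proved that spectral algorithms with no clean-up stage reach the information-theoretic threshold for the planted dense subgraph problem, its censored version, and submatrix localization, when the planted set has size $K=\Theta(n)$. They left sublinear $K$ open. We show that ranking the entries of a single eigenvector is optimal for all $K=\omega(n/\log n)$. At $K=\Theta(n/\log n)$ it stops being optimal, and we compute its threshold whenever the top eigenvalue is separated from the bulk. For submatrix localization we find its threshold for every $K\ge \log n$. Contrary to a conjecture, at $K=\Theta(n/\log n)$ the eigenvector needs a strictly weaker signal than the semidefinite relaxation.
\end{abstract}
\maketitle

\section{Introduction}

Suppose that the entries of a symmetric $n\times n$ matrix have law $P$ inside an unknown $K\times K$ principal block and law $Q$ elsewhere. The simplest way to look for the block is to compute a leading eigenvector and keep its $K$ largest entries. We ask when this finds the block exactly.

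Building on the entrywise analysis of Abbe, Fan, Wang and Zhong~\cite{AFWZ}, Dhara, Gaudio, Mossel and Sandon~\cite{DGMS} showed that algorithms of this kind are information-theoretically optimal for three problems: planted dense subgraph (PDS), censored planted dense subgraph (CPDS), and submatrix localization (SL). Later work treats general censored and labeled block models, Gaussian weights, and side information~\cite{DGMS2,GL,PK,GJ}. These optimality results concern communities of linear size.

More is known about other algorithms. Hajek, Wu and Xu found the information-theoretic threshold for sublinear $K$~\cite{HWXinfo}. They showed that a semidefinite program (SDP) reaches it when $K=\omega(n/\log n)$, but not when $K=\Theta(n/\log n)$~\cite{HWXsdp}. Message passing followed by a voting stage reaches it for $K$ above a constant multiple of $n/\log n$~\cite{HWXmp,HWXbp}. It was expected in~\cite{HWXsdp} that the barrier for the SDP is weaker than the barrier for spectral methods. The first open problem of~\cite{DGMS} records this conjecture and asks for a comparison at sublinear $K$. We study the following questions.
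\begin{quote}
\emph{How small can the planted set be before an eigenvector, with no clean-up, stops being optimal? What is its threshold from then on, and is it worse than that of the SDP?}
\end{quote}

\noindent{\bf Our contributions.}
\begin{enumerate}
\item We extend the optimality theorems of~\cite{DGMS} from $K=\Theta(n)$ to all $K=\omega(n/\log n)$, and remove the restriction to logarithmic degrees (Theorems~\ref{thm:opt} and~\ref{thm:SL}). One eigenvector suffices, and no likelihood comparison among candidates is needed.
\item We locate the smallest eigenvector entry inside the planted set and the largest entry outside it. The result covers sparse and dense matrices, at any fixed distance above the Baik--Ben Arous--P\'ech\'e (BBP) transition (Theorem~\ref{thm:main}). At $K=\Theta(n/\log n)$ it gives a new threshold, strictly above both the information-theoretic threshold and the BBP transition (Theorem~\ref{thm:crit}). So the range of $K$ in (1) is best possible for this algorithm.
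\item We disprove the conjecture at $K=\Theta(n/\log n)$ for PDS, and throughout $\sqrt{n\log n}\ll K=O(n/\log n)$ for SL (Theorem~\ref{thm:SDP}).
\end{enumerate}

\subsection{Model description and objective}
We write $L=\log n$, and assume that $K\ge L$ and $\limsup K/n<1$. All parameters are known and may depend on $n$.

\begin{definition}
Let $\St$ be a uniformly random $K$-subset of $[n]$. Given $\St$, the observations $A_{ij}=A_{ji}$, $i<j$, are independent. They have law $P$ if $i,j\in\St$ and law $Q$ otherwise.
\begin{itemize}
\item In the PDS model, $P={\rm Bern}(p)$ and $Q={\rm Bern}(q)$.
\item In the CPDS model, each observation of the PDS model is independently revealed with probability $\alpha$, and is marked as censored otherwise.
\item In the SL model, $P=N(\mu,1)$ and $Q=N(0,1)$ with $\mu>0$. As in~\cite{DGMS}, the diagonal is also observed, and follows the same rule.
\end{itemize}
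We call the pair $(P,Q)$ \emph{bounded} if $|\log (dP/dQ)|$ is at most a constant independent of $n$. For example, the CPDS model with fixed $p,q\in(0,1)$ is bounded for any sequence $\alpha$.
\end{definition}

\noindent{\bf Objective.} An estimator $\hat S$ \emph{succeeds} if $\PR(\hat S=\St)\to1$ and \emph{fails} if $\PR(\hat S=\St)\to0$. The \emph{spectral algorithm} is Algorithm~\ref{alg} of Section~\ref{sec:alg}. It returns the $K$ largest coordinates of the top eigenvector of a centered encoding of $A$.

\subsection{Main results}
\subsubsection*{The PDS and CPDS problems.}
Let
\[
D_x=-\log\int (dP)^x(dQ)^{1-x},\qquad
I_n=\sup_{0<x<1}\frac{KD_x+x\log(n/K)}{\log n}.
\]

\begin{theorem}\label{thm:opt}
Consider the PDS model with arbitrary $p,q\in[0,1]$, or any bounded pair $(P,Q)$. If $K=\omega(n/\log n)$ and $\liminf I_n>1$, then the spectral algorithm succeeds.
\end{theorem}

For bounded pairs the condition on $I_n$ is the information-theoretic one. Indeed, by \cite[Theorem~2]{HWXinfo}, a successful estimator exists only if
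\[
\liminf\frac{(K-1)D(P\|Q)}{\log(n/K)}\ge2
\quad\text{and}\quad
\liminf\ \sup_{x\in\R}\frac{KD_x+x\log(n/K)}{\log n}\ge1 .
\]
The first condition places the maximizer of the concave function in the second inside $[0,1]$. So $\liminf I_n\ge1$ is necessary.

To compare with~\cite{DGMS}, recall the functions
\begin{align*}
f(a,b)&=\sup_{0<x<1}\big[xa+(1-x)b-a^xb^{1-x}\big],\\
\Delta_+(p,q)&=\sup_{0<x<1}\big[1-p^xq^{1-x}-(1-p)^x(1-q)^{1-x}\big].
\end{align*}
Let $K=n^{1-o(1)}$. In the PDS model with $p=aL/K$ and $q=bL/K$, we have $I_n\to f(a,b)$. In the CPDS model with fixed $p,q$ and $\alpha=tL/K$, we have $I_n\to t\Delta_+(p,q)$. The case $K=\lfloor\rho n\rfloor$ of Theorem~\ref{thm:opt} thus gives the main PDS and CPDS recovery theorems of~\cite{DGMS}.

\subsubsection*{The PDS problem at the critical size.}
Fix $a>b>0$ and $\rho>0$, and let
\begin{equation}\label{eq:crit}
K=\Big\lfloor\frac{\rho n}{\log n}\Big\rfloor,\qquad p=\frac{a\log^2n}{n},\qquad q=\frac{b\log^2n}{n}.
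\end{equation}
The information-theoretic threshold is $\rho_{\rm IT}=1/f(a,b)$~\cite{HWXinfo}. The BBP transition is at $\rho_{\rm BBP}=\sqrt b/(a-b)$. For $\kappa\ge0$, define
\[
\Phi(\rho,\kappa)=\sup_{x>0}\frac{a(1-e^{-x})-b\kappa x^2/2-1/\rho}{x}
-\inf_{x>0}\frac{b(e^{x}-1)+b\kappa x^2/2+1/\rho}{x}.
\]
For $\rho>\rho_{\rm BBP}$, let $\kappa(\rho)=b/(\rho^2(a-b)^2-b)$.

\begin{theorem}\label{thm:crit}
The equation $\Phi(\rho,\kappa(\rho))=0$ has a unique root $\rho_\spec$ in $(\rho_{\rm BBP},\infty)$, and $\rho_\spec>\rho_{\rm IT}$. In the PDS model \eqref{eq:crit}, the following hold.
\begin{enumerate}
\item If $\rho>\rho_\spec$, the spectral algorithm succeeds.
\item If $\rho_{\rm BBP}<\rho<\rho_\spec$, the spectral algorithm fails.
\item If $\rho\le\rho_{\rm BBP}$, the top eigenvector is asymptotically orthogonal to the indicator of $\St$.
\end{enumerate}
\end{theorem}

\subsubsection*{The SL problem.}
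Let
\[
\mu_1=\frac{\sqrt{2\log K}+\sqrt{2\log n}}{\sqrt K},\qquad \mu_2=\frac{\sqrt n}{K},\qquad \mu_\spec=\sqrt{\mu_1^2+\mu_2^2}.
\]
Here $\mu_1$ is the information-theoretic threshold when $K\ge n^{1/9}$~\cite{HWXinfo}, and $\mu_2$ is the BBP transition.

\begin{theorem}\label{thm:SL}
In the SL model, the spectral algorithm succeeds if $\liminf\mu/\mu_\spec>1$ and fails if $\limsup\mu/\mu_\spec<1$.
\end{theorem}

Note that $\mu_\spec/\mu_1\to1$ if and only if $K=\omega(n/\log n)$. For $K=\lfloor\rho n\rfloor$ and $\mu=a\sqrt{L/n}$, we recover the condition $\rho a^2>8$ of~\cite{DGMS}.

\subsubsection*{Comparison with the SDP.}
Let $\xi$ be the indicator vector of $\St$. The SDP of~\cite{HWXsdp} is
\[
\max\ \sum_{i\ne j}A_{ij}Z_{ij}\quad\text{subject to}\quad Z\succeq0,\ \ Z_{ij}\ge0,\ \ Z_{ii}\le1,\ \ \tr Z=K,\ \ \mathbf 1^{\top}Z\mathbf 1=K^2 .
\]
As in that paper, no rounding is applied. We say that the SDP fails if $\xi\xi^\top$ is a maximizer with probability $o(1)$.

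\begin{theorem}\label{thm:SDP}
\begin{enumerate}
\item For all $a>b>0$ there is $\rho_1>\rho_\spec$ such that the SDP fails in the PDS model \eqref{eq:crit} for every $\rho<\rho_1$.
\item In the SL model with $\sqrt{n\log n}\ll K=O(n/\log n)$, there is a constant $c>1$ such that the SDP fails whenever $\mu\le c\mu_\spec$. If also $K=o(n/\log n)$, any $c<2$ works.
\end{enumerate}
\end{theorem}

It was observed in~\cite{HWXsdp} that linear message passing \emph{followed by clean-up} beats the SDP for SL at $K=\rho n/\log n$ with $\rho>1/32$. Theorem~\ref{thm:SDP} needs neither the clean-up nor a restriction on $\rho$.

\subsection{Proof ideas}
The argument of~\cite{DGMS} shows that the score of vertex $i$ is close to its \emph{genie statistic}, the sum of row $i$ over $\St$. This requires the signal eigenvalue to be much larger than the norm of the noise. At $K=\Theta(n/\log n)$ the two are comparable. A constant fraction of the mass of the eigenvector then lies outside $\St$, and the approximation is false.

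We keep the leave-one-out idea of~\cite{AFWZ}, but replace the perturbation bound by an exact identity. It shows that the $i$th entry of the eigenvector is $1+o(1)$ times the inner product of row $i$ with the top eigenvector of the matrix without vertex $i$. The error is multiplicative and uniform in $i$, so it is harmless at the extreme vertices that decide exact recovery. Feeding the identity back into itself shows that the mass outside $\St$ is spread out. At the scale of large deviations, this mass acts as an independent Gaussian added to the genie statistic, while the genie statistic keeps its own non-Gaussian tails. The Gaussian term matters only at $K=\Theta(n/\log n)$. For the converse we set aside a small random set of test vertices, as in the impossibility proof of~\cite{DGMS}, and show that their entries are close to conditionally independent variables.

The limiting eigenvalue and overlap in Lemma~\ref{lem:bbp} are the familiar BBP formulas~\cite{BBP,BGN}; see~\cite{DFW} for a version with a sparse spike and sparse noise. We prove the form we need. The SL model is easier, because rotation invariance describes the eigenvector exactly, as in~\cite{Paul}. For the SDP we apply a necessary condition from~\cite{HWXsdp} to two known types of test matrix. The first is a spectral projector, as in~\cite{BKW}. The second is a radial vector on a tree, as in the Alon--Boppana bound and in recent work on SDPs with logarithmically many communities~\cite{GFL}.

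\subsection{Discussion and future work}
\begin{enumerate}
\item At and below the BBP transition, we prove failure only for SL. For the other models we prove that the overlap vanishes, which does not by itself rule out a correct ranking of the entries.
\item Theorem~\ref{thm:main} applies to general encodings. For CPDS, the log-likelihood encoding of~\cite{DGMS} is optimal when $K\gg n/\log n$, while Remark~\ref{rem:small} points to the likelihood ratio when $K\ll n/\log n$. We have not determined the best encoding at the critical size.
\end{enumerate}

\noindent{\bf Organization.} Section~\ref{sec:alg} gives the algorithm and the general theorem, which is proved in Section~\ref{sec:main}. Sections~\ref{sec:opt}--\ref{sec:SDP} prove Theorems~\ref{thm:opt}--\ref{thm:SDP}, in that order.

\medskip
\noindent{\bf Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues. ``With high probability'' (w.h.p.) means with probability $1-o(1)$. Constants $C,c,C_R$ do not depend on $n$ and may change from line to line. By symmetry we condition on $\St$ throughout, and we put $v=\xi/\sqrt K$.

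\section{Main algorithm}\label{sec:alg}

An \emph{encoding} is a real function $F$ of one observation with $\E_PF\neq\E_QF$. It defines the matrix
\begin{equation}\label{eq:M}
M_{ij}=\frac{F(A_{ij})-\E_QF}{K(\E_PF-\E_QF)}\quad(i\ne j),\qquad M_{ii}=0 .
\end{equation}
For PDS we take $F(x)=x$. For a bounded pair we take $F=\log(dP/dQ)$, which for CPDS is a multiple of the signed encoding of~\cite{DGMS}. When both choices apply, they give the same $M$. For SL we instead let $\sqrt nM$ be $A$ with independent $N(0,1)$ variables added to its diagonal, which makes the noise rotation invariant.

\begin{algo}[Spectral recovery]\label{alg}
The input is the matrix $M$ and the size $K$.
\begin{enumerate}
\item Compute a unit eigenvector $u$ for the largest eigenvalue of $M$.
\item Replace $u$ by $-u$ if $\sum_iu_i^3<0$.
\item Return the indices of the $K$ largest entries of $u$.
\end{enumerate}
\end{algo}

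Let $X$ and $Y$ be distributed as the off-diagonal entries of \eqref{eq:M} inside and outside the planted block. Thus $\E X=1/K$ and $\E Y=0$. We assume that, for a constant $B$,
\begin{equation}\label{eq:R}
|X|,|Y|\le\frac BL\quad\text{almost surely},\qquad \Var X+\Var Y\le\frac{B}{KL}.
\end{equation}
In the models of Theorem~\ref{thm:opt}, this will follow from $\liminf I_n>1$. Define
\begin{gather*}
\eta=n\Var Y,\qquad \kappa=\frac{\eta}{1-\eta},\qquad s^2=\kappa K\Var Y,\\
\Lambda_{\rm in}(t)=K\log\E e^{-tX}+\frac{s^2t^2}2,\qquad
\Lambda_{\rm out}(t)=K\log\E e^{tY}+\frac{s^2t^2}2 .
\end{gather*}
The BBP transition is at $\eta=1$, and $\kappa$ and $s$ are used only when $\eta<1$. Finally, let
\[
m(\Lambda,N)=\inf_{t>0}\frac{\Lambda(t)+\log N}{t},\qquad
\tin=-m(\Lambda_{\rm in},K),\qquad\tout=m(\Lambda_{\rm out},n).
\]
We write $\tin^0,\tout^0$ for the same quantities with $s$ replaced by $0$.

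\begin{theorem}\label{thm:main}
Assume \eqref{eq:R}, and let $u$ be the vector computed by Algorithm~\ref{alg}.
\begin{enumerate}
\item If $\limsup\eta<1$, then $w=\sqrt{K/(1-\eta)}\,u$ satisfies
\[
\min_{i\in\St}w_i=\tin+\op(1),\qquad \max_{i\notin\St}w_i=\tout+\op(1).
\]
In particular, the algorithm succeeds if $\liminf(\tin-\tout)>0$, and fails if $\limsup(\tin-\tout)<0$.
\item If $\eta\to\eta_0\in[1,\infty)$, then $\ip uv=\op(1)$.
\end{enumerate}
\end{theorem}

\section{Analyzing the top eigenvector}\label{sec:main}

This section uses only \eqref{eq:R} and $\limsup K/n<1$. Note that \eqref{eq:R} forces $K\ge L/B$. By passing to subsequences, we assume that $\eta\to\eta_0$. Except in Lemma~\ref{lem:bbp} and Remark~\ref{rem:genie}, we take $\eta_0<1$.

Let $W=M-\E M$ and $\lambda=\lambda_1(M)$. Let $h_i$ and $W_i$ be the $i$th rows of $M$ and $W$. Let $M^{(i)}$ be $M$ with row and column $i$ deleted. Its top unit eigenvector $u^{(i)}$ is independent of $h_i$. We pad vectors with zeros so that they lie in $\R^n$, and put $w^{(i)}=\sqrt{K/(1-\eta)}\,u^{(i)}$. We orient all top eigenvectors to have nonnegative inner product with $v$, and will check that this agrees with Step~2 of the algorithm.

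We first state five lemmas. The first three describe the eigenvector.

\begin{lemma}\label{lem:bbp}
If $\eta_0<1$, then $\|W\|\le2\sqrt{\eta_0}+\op(1)$, $\lambda=1+\eta_0+\op(1)$, and $\ip uv^2=1-\eta_0+\op(1)$. If $1\le\eta_0<\infty$, then $\ip uv=\op(1)$.
\end{lemma}

\begin{lemma}\label{lem:cavity}
There are a constant $C_0$ and random variables $\varepsilon_i$ with $\max_i|\varepsilon_i|=\op(1)$ such that w.h.p., for all $i$,
\[
w_i=(1+\varepsilon_i)\ip{h_i}{w^{(i)}},\qquad \|w-w^{(i)}\|\le C_0|w_i| .
\]
\end{lemma}

Given a constant $H$ and a sequence $\delta_n\to0$, call $y\in\R^n$ \emph{typical} if $\|y\|_\infty\le H$ and
\[
\sum_{j\in\St}(y_j-1)^2\le\delta_nK,\qquad
\Big|\sum_{j\notin\St}y_j^2-\kappa K\Big|\le\delta_nK,\qquad
\sum_{j\notin\St}|y_j|^3\le\delta_nK .
\]

\begin{lemma}\label{lem:typical}
For some $H$ and $\delta_n\to0$, w.h.p.\ the vectors $w,w^{(1)},\dots,w^{(n)}$ are all typical.
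\end{lemma}

The last two lemmas concern sums of independent variables. Call a sequence of smooth functions $\Lambda$ \emph{regular} if $\Lambda(0)=0$ and, for every $R$, we have $0\le\Lambda''\le C_R/L$ on $[0,RL]$.

\begin{lemma}\label{lem:cgf}
The functions $\Lambda_{\rm in}$ and $\Lambda_{\rm out}$ are regular. Let $y$ be a deterministic typical vector with $y_i=0$. For each fixed $R$, uniformly in $y$ and in $t\in[0,RL]$,
\begin{align*}
\log\E e^{-t\ip{h_i}y}&=\Lambda_{\rm in}(t)+o(L)&&\text{if } i\in\St,\\
\log\E e^{t\ip{h_i}y}&=\Lambda_{\rm out}(t)+o(L)&&\text{if } i\notin\St.
\end{align*}
The left sides are also regular, with constants that do not depend on $y$.
\end{lemma}

\begin{lemma}\label{lem:ext}
Let $\Lambda$ be regular, $1\le N\le n$, and $\varepsilon>0$. The following hold, uniformly over functions with given constants $C_R$.
\begin{enumerate}
\item There are constants $\delta,R>0$ such that restricting the infimum in $m(\Lambda,N)$ to $[\delta L,RL]$ changes it by at most $\varepsilon$. Hence $m(\Lambda,N)$ changes by $o(1)$ if $\log N$ changes by $o(L)$ and $\Lambda$ is replaced by a regular function that is within $o(L)$ of it on every interval $[0,RL]$.
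\item If $T_1,\dots,T_N$ are i.i.d.\ with $\log\E e^{tT_1}=\Lambda(t)$, then $\max_kT_k\ge m(\Lambda,N)-\varepsilon$ w.h.p.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (2) is contained in Lemma~\ref{lem:bbp}, so consider part (1). A typical vector has $\sum_jy_j^3=K+o(K)$. By Lemma~\ref{lem:typical}, the algorithm therefore chooses our orientation w.h.p. Since $\|w\|_\infty\le H$ w.h.p., Lemma~\ref{lem:cavity} gives
\begin{equation}\label{eq:add}
\max_i\big|w_i-\ip{h_i}{w^{(i)}}\big|=\op(1).
\end{equation}

\emph{No entry goes beyond the stated values.} Fix $\varepsilon>0$. By Lemma~\ref{lem:ext}(1), there is $t\in[\delta L,RL]$ with $\Lambda_{\rm out}(t)+L\le t(\tout+\varepsilon)$. For $i\notin\St$, condition on $M^{(i)}$ and apply Markov's inequality and Lemma~\ref{lem:cgf}:
\[
\PR\big(w^{(i)}\text{ is typical},\ \ip{h_i}{w^{(i)}}\ge\tout+2\varepsilon\big)\le e^{-L-\varepsilon\delta L+o(L)} .
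\]
A union bound and \eqref{eq:add} give $\max_{i\notin\St}w_i\le\tout+\op(1)$. The same argument with $\Lambda_{\rm in}$ and $\log K$ gives $\min_{i\in\St}w_i\ge\tin-\op(1)$.

\emph{The stated values are reached.} Independently of $M$, choose a uniformly random set $U$ with $\lceil K/\sqrt L\rceil$ elements in $\St$ and $\lceil(n-K)/\sqrt L\rceil$ elements outside it. Let $M'$ be the principal minor of $M$ on $U^c$, let $u'$ be its top eigenvector, and let $w'=\sqrt{K/(1-\eta)}\,u'$.

After multiplication by $K/|\St\setminus U|=1+o(1)$, the matrix $M'$ is an instance of our model. It satisfies \eqref{eq:R} with $2B$ in place of $B$, and has the same $\eta_0$. So $w'$ is typical w.h.p., after we enlarge $H$ and $\delta_n$. By Lemma~\ref{lem:bbp} and Weyl's inequality, $\lambda_1(M')=1+\eta_0+\op(1)$ and $\lambda_2(M')\le2\sqrt{\eta_0}+\op(1)$. These two limits are distinct.

Since $\E\sum_{i\in U}u_i^2=O(L^{-1/2})$, the restriction of $u$ to $U^c$ has norm $1-\op(1)$ and Rayleigh quotient $1+\eta_0+\op(1)$. The spectral gap of $M'$ shows that $u$ is within $\op(1)$ of $\pm u'$. Both vectors have overlap $\sqrt{1-\eta_0}+\op(1)$ with $v$, so $\|u-u'\|=\op(1)$.

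For $i\in U$, let $y^{(i)}=w^{(i)}-w'$. Given $U$, this vector is independent of $h_i$. We have $\max_i\|y^{(i)}\|_\infty\le2H$ w.h.p., and $\max_i\|y^{(i)}\|^2=\op(K)$ by Lemma~\ref{lem:cavity}. The tail bound \eqref{eq:tail} below, a union bound, and $\|\E h_i\|\le K^{-1/2}$ now give $\max_{i\in U}|\ip{h_i}{y^{(i)}}|=\op(1)$. With \eqref{eq:add}, this yields
\[
\max_{i\in U}\big|w_i-\ip{h_i}{w'}\big|=\op(1).
\]
Condition on $U$ and $M'$, with $w'$ typical. Since $w'$ vanishes on $U$, the variables $\ip{h_i}{w'}$, $i\in U$, use disjoint sets of entries and are independent. They are identically distributed within each of $U\cap\St$ and $U\setminus\St$. The logarithms of the sizes of these two sets are $\log K-o(L)$ and $L-o(L)$. Lemmas~\ref{lem:cgf} and~\ref{lem:ext} give
\[
\min_{i\in U\cap\St}w_i\le\tin+\op(1),\qquad \max_{i\in U\setminus\St}w_i\ge\tout-\op(1).\qedhere
\]
\end{proof}

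\begin{remark}\label{rem:genie}
The same proof applies to the genie statistics. Use the indicators of $\St\setminus\{i\}$ and $\St\setminus U$ in place of $w^{(i)}$ and $w'$. These are typical with $\kappa$ replaced by $0$. So, under \eqref{eq:R} and for any $\eta$,
\[
\min_{i\in\St}\ip{h_i}\xi=\tin^0+\op(1),\qquad\max_{i\notin\St}\ip{h_i}\xi=\tout^0+\op(1).
\]
\end{remark}

To prove the lemmas, we start with two elementary bounds. Let $\varphi$ be the cumulant generating function of $X$ or of $Y$. For $|t|\le RL$, the exponentially tilted law has density at most $e^{2RB}$ with respect to the original law. So its variance is at most $e^{2RB}$ times the original variance. Its third central moment is at most $2B/L$ times its variance in absolute value. Therefore
\begin{equation}\label{eq:phi}
0\le\varphi''(t)\le\frac{Be^{2RB}}{KL},\qquad|\varphi'(t)|\le\frac{C_R}{K},\qquad|\varphi'''(t)|\le\frac{C_R}{KL^2}\qquad(|t|\le RL).
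\end{equation}
Next, for every $\varepsilon>0$ there is $\delta>0$ such that, for all $H>0$ and deterministic $y$,
\begin{equation}\label{eq:tail}
\|y\|_\infty\le H,\quad \|y\|^2\le\delta H^2K\quad\Longrightarrow\quad\PR\big(|\ip{W_i}y|>\varepsilon H\big)\le2n^{-2}.
\end{equation}
To see this, take $R=3/\varepsilon$ and $t=RL/H$. By \eqref{eq:phi}, $\log\E e^{\pm t\ip{W_i}y}\le C_R\delta L$, which is at most $L$ for small $\delta$. Since $t\varepsilon H=3L$, Markov's inequality gives \eqref{eq:tail}.

We also use two published inequalities.
\begin{itemize}
\item Let $Z$ be a symmetric $n\times n$ matrix with independent centered entries bounded by $\sigma_*$, and suppose the variances in each row sum to at most $\sigma^2$. By \cite[Theorem~4.8]{LvHY}, $(\E\|Z\|^{2k})^{1/2k}\le n^{1/k}(2\sigma+C\sqrt k\,\sigma_*)$ for every integer $k\ge1$. Taking $k=\lceil L^{3/2}\rceil$ shows that
\begin{equation}\label{eq:norm}
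\|Z\|\le2\sigma+\op(1)\qquad\text{if }\sigma=O(1)\text{ and }\sigma_*=O(1/L).
\end{equation}
\item Consider a convex $1$-Lipschitz function of independent variables, each supported in an interval of length $\sigma_*$. By Talagrand's inequality~\cite{Tal}, it differs from its median by more than $x$ with probability at most $4e^{-x^2/(4\sigma_*^2)}$. In particular, if it is nonnegative, its median and its root mean square differ by $O(\sigma_*)$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:bbp}]
The variances in a row of $W$ sum to at most $\eta+B/L$, so \eqref{eq:norm} gives the bound on $\|W\|$ for any finite $\eta_0$. Write $M=vv^\top+W'$. Then $\|W'-W\|\le1/K$. If $\eta_0=0$, then $\|W'\|=\op(1)$ and the lemma follows.

Let $\eta_0>0$. Then \eqref{eq:R} gives $K\le Bn/(\eta L)=o(n)$. Form $\widetilde W$ from $W$ by replacing the off-diagonal entries of the planted block by independent copies of $Y$. Applying \eqref{eq:norm} to the old and new blocks gives $\|\widetilde W-W'\|=\op(1)$. The entries of $\widetilde W$ above the diagonal are i.i.d., centered, of variance $\eta/n$, and uniformly $o(1)$. By Wigner's theorem under the Lindeberg condition \cite[Theorem~2.9]{BS}, its empirical spectral distribution tends to the semicircle law on $[-2\sqrt{\eta_0},2\sqrt{\eta_0}]$. So for fixed $z>2\sqrt{\eta_0}$, the resolvent $G=(z-\widetilde W)^{-1}$ satisfies $n^{-1}\tr G\to g(z)$ in probability. Here $g=g(z)$ is the smaller root of
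\begin{equation}\label{eq:g}
z=1/g+\eta_0g .
\end{equation}

We claim that $v^\top Gv\to g(z)$ as well. The law of $\widetilde W$ is permutation invariant, so we may take the support of $v$ to be uniformly random and independent of $\widetilde W$. Couple $\xi$ with a vector $\xi'$ of i.i.d.\ ${\rm Bern}(K/n)$ entries so that $\|\xi-\xi'\|^2=\Op(\sqrt K)$. Let $\zeta=(\xi'-\E\xi')/\sqrt K$. Since $K\to\infty$ and $K=o(n)$, we have $\|v-\zeta\|=\op(1)$. Given $G$, the form $\zeta^\top G\zeta$ has mean $(1-K/n)n^{-1}\tr G$ and variance at most $\|G\|^2(1/K+2/n)$. This proves the claim.

Hence $g_n(z):=v^\top(z-W')^{-1}v\to g(z)$ in probability for each $z>2\sqrt{\eta_0}$. By convexity, $g_n$ and $g_n'$ converge locally uniformly. A number $z>\|W'\|$ is an eigenvalue of $M$ exactly when $g_n(z)=1$. Its eigenvector is then proportional to $(z-W')^{-1}v$, and has squared overlap $-1/g_n'(z)$ with $v$. If $\eta_0<1$, then \eqref{eq:g} gives $g(1+\eta_0)=1$ and $-1/g'(1+\eta_0)=1-\eta_0$, as required.

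If $\eta_0\ge1$, then $g(z)<\eta_0^{-1/2}\le1$ for all $z>2\sqrt{\eta_0}$, so $\lambda<z$ w.h.p. Also $\lambda\ge\lambda_1(W')\ge2\sqrt{\eta_0}-\op(1)$. Using $v^\top(z-M)^{-1}v=g_n/(1-g_n)$ and $z-2\sqrt{\eta_0}=(1-\sqrt{\eta_0}\,g)^2/g$, we get
\[
\ip uv^2\le(z-\lambda)\,v^\top(z-M)^{-1}v\le\frac{(1-\sqrt{\eta_0}\,g)^2}{1-g}+\op(1)\le1-\sqrt{\eta_0}\,g+\op(1).
\]
Finally, $\sqrt{\eta_0}\,g\to1$ as $z\downarrow2\sqrt{\eta_0}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cavity}]
All error terms in this proof are uniform in $i$. Let $z_0=1+\eta_0$ and fix $z_1\in(2\sqrt{\eta_0},z_0)$. By interlacing,
\begin{equation}\label{eq:inter}
\lambda_{k+1}(W')\le\lambda_k(M^{(i)})\le\lambda_{k-1}(W')\qquad(2\le k\le n-1).
\end{equation}
So w.h.p.\ $\lambda_2(M^{(i)})\le z_1$ for all $i$. On this event, for $z>z_1$, let $R_i(z)$ act as $(z-M^{(i)})^{-1}$ on the orthogonal complement of $u^{(i)}$, and as zero on $u^{(i)}$. It is positive semidefinite, with norm at most $1/(z-z_1)$.

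Let $\beta_i=\ip u{u^{(i)}}$, and let $u_{-i}$ be $u$ with its $i$th entry removed. The eigenvalue equation reads $(\lambda-M^{(i)})u_{-i}=u_ih_i$ and $\lambda u_i=\ip{h_i}{u_{-i}}$. It gives the exact identities
\begin{equation}\label{eq:exact}
u_{-i}=\beta_iu^{(i)}+u_iR_i(\lambda)h_i,\qquad
\big(\lambda-h_i^\top R_i(\lambda)h_i\big)u_i=\beta_i\ip{h_i}{u^{(i)}} .
\end{equation}

We now evaluate the quadratic form. We have $\lambda=z_0+\op(1)$, $\|h_i-W_i\|\le K^{-1/2}$ and $\|W_i\|\le\|W\|$. Hence
\[
h_i^\top R_i(\lambda)h_i=\|R_i(z_0)^{1/2}W_i\|^2+\op(1).
\]
Condition on $M^{(i)}$, with $\lambda_2(M^{(i)})\le z_1$. By Talagrand's inequality, $\|R_i(z_0)^{1/2}W_i\|$ is within $L^{-1/4}$ of its root mean square, except with probability $4e^{-cL^{3/2}}=o(1/n)$. Its mean square is
\[
\sum_{j\ne i}\Var(M_{ij})R_i(z_0)_{jj}=\frac\eta n\tr R_i(z_0)+O(1/L).
\]
This is $o(1)$ if $\eta_0=0$. If $\eta_0>0$, then \eqref{eq:inter} and the semicircle law give $n^{-1}\tr R_i(z_0)=g(z_0)+\op(1)=1+\op(1)$. In both cases $h_i^\top R_i(\lambda)h_i=\eta_0+\op(1)$. So the bracket in \eqref{eq:exact} is $1+\op(1)$.

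It remains to treat $\beta_i$. By Hoeffding's inequality, $|\ip{W_i}{u^{(i)}}|\le L^{-1/4}$ except with probability $2e^{-cL^{3/2}}$. The second identity in \eqref{eq:exact} then gives $\|u\|_\infty=\op(1)$. The first gives $\|u-\beta_iu^{(i)}\|\le C|u_i|$, and so $1-\beta_i^2\le C^2u_i^2$. It also gives $\beta_i\ip{u^{(i)}}v=\ip uv+\op(1)$, so that $\beta_i>0$ w.h.p. Thus $0\le1-\beta_i\le C^2u_i^2$, and both claims follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:typical}]
Let $\varepsilon=1/(4+4C_0)$, and let $\delta$ be given by \eqref{eq:tail}. Choose a constant $H_0$ with $\delta H_0^2\ge1/(1-\eta)$ for large $n$. Let $H_i=\max\{H_0,\|w^{(i)}\|_\infty\}$ and $Z_i=\ip{W_i}{w^{(i)}}$. Applying \eqref{eq:tail} conditionally on $M^{(i)}$, we find that w.h.p.\ $|Z_i|\le\varepsilon H_i$ for all $i$. Also $|\ip{\E h_i}{w^{(i)}}|\le(1-\eta)^{-1/2}$. By Lemma~\ref{lem:cavity}, w.h.p.\ $\|w^{(i)}\|_\infty\le(1+C_0)\|w\|_\infty$ for all $i$, and
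\[
\|w\|_\infty\le2(1-\eta)^{-1/2}+2\varepsilon\max_iH_i\le2(1-\eta)^{-1/2}+2\varepsilon H_0+\tfrac12\|w\|_\infty .
\]
So there is a constant $H$ that w.h.p.\ bounds $\|w\|_\infty$ and every $\|w^{(i)}\|_\infty$.

For $i\in\St$, we have $\ip{\E h_i}{w^{(i)}}=\ip{u^{(i)}}v/\sqrt{1-\eta}=1+\op(1)$ uniformly. Thus $w_i=1+Z_i+\op(1)$ uniformly. Since $\E Z_i^2\le C/L$, we get $\sum_{i\in\St}(w_i-1)^2=\op(K)$. As $\|w\|^2=(1+\kappa)K$, it follows that $\sum_{i\notin\St}w_i^2=\kappa K+\op(K)$.

For $i\notin\St$, we have $h_i=W_i$, so w.h.p.\ $|w_i|\le2|Z_i|$ for all such $i$. Given $M^{(i)}$, the variance of $Z_i$ is $\sigma^2=K\Var Y/(1-\eta)\le C\min\{K/n,1/L\}$. Therefore
\[
\E\big[Z_i^4\,;\ \|w^{(i)}\|_\infty\le H\big]\le3\sigma^4+(BH/L)^2\sigma^2\le\frac{CK}{nL}.
\]
So $\sum_{i\notin\St}w_i^4=\Op(K/L)$, and Cauchy--Schwarz gives $\sum_{i\notin\St}|w_i|^3=\op(K)$. Hence $w$ is typical w.h.p., if $\delta_n\to0$ slowly enough. The same holds for all the $w^{(i)}$, because $\|w-w^{(i)}\|\le C_0H$ and $K\to\infty$.
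\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cgf}]
Regularity follows from \eqref{eq:phi}, $s^2=O(1/L)$ and $\|y\|^2=O(K)$. Let $\varphi_X,\varphi_Y$ be the cumulant generating functions of $X,Y$. Put $\varphi=\varphi_X$ if $i\in\St$ and $\varphi=\varphi_Y$ otherwise. Since $y_i=0$, for $|t|\le RL$ we have
\[
\log\E e^{t\ip{h_i}y}=\sum_{j\in\St}\varphi(ty_j)+\sum_{j\notin\St}\varphi_Y(ty_j).
\]
By \eqref{eq:phi}, the first sum differs from $K\varphi(t)$ by at most $C(L/K)\sum_{j\in\St}|y_j-1|=o(L)$. By Taylor's theorem, the second sum is
\[
\frac{t^2\Var Y}2\sum_{j\notin\St}y_j^2+O\Big(\frac LK\sum_{j\notin\St}|y_j|^3\Big)=\frac{s^2t^2}2+o(L).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ext}]
(1) The function $\Lambda(t)/t$ is nondecreasing. So moving from $t>RL$ down to $RL$ increases $(\Lambda(t)+\log N)/t$ by at most $1/R$. For $\delta\le1$, moving from $t<\delta L$ up to $\delta L$ increases it by at most $C_1\delta$.

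(2) Fix $R\ge1$ and $\delta\in(0,1)$. The function $J(t)=t\Lambda'(t)-\Lambda(t)$ is nondecreasing, with $J(0)=0$. If $\log N\le\delta L$, let $t_*=0$. Otherwise let $t_*$ be the largest $t\in[0,RL]$ with $J(t)\le\log N-\delta L$. Under the law tilted by $t_*$, the variable $T_1$ has mean $\Lambda'(t_*)$ and variance at most $C_R/L$. Chebyshev's inequality and a change of measure give
\[
\PR\big(T_1\ge\Lambda'(t_*)-L^{-1/4}\big)\ge(1-C_RL^{-1/2})\exp\big(-J(t_*)-t_*L^{-1/4}\big).
\]
The right side is $1-o(1)$ in the first case, and at least $e^{\delta L-o(L)}/N$ in the second. So w.h.p.\ $\max_kT_k\ge\Lambda'(t_*)-L^{-1/4}$.

For every $t>0$ we have $m(\Lambda,N)\le\Lambda'(t)+(\log N-J(t))/t$. If $t_*=RL$, this gives $m(\Lambda,N)\le\Lambda'(t_*)+1/R$. Otherwise $\log N-J(t_*)\le\delta L$, and the choice $t=t_*+\sqrt\delta L$ gives $m(\Lambda,N)\le\Lambda'(t_*)+(C_{R+1}+1)\sqrt\delta$. Choose $R$ large and then $\delta$ small.
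\end{proof}

\section{Optimality for PDS and censored PDS}\label{sec:opt}

The next lemma holds for all $K\ge L$.

\begin{lemma}\label{lem:gap}
In the PDS model, or for a bounded pair, suppose that $\liminf I_n>1$. Then \eqref{eq:R} holds for large $n$, and $\liminf(\tin^0-\tout^0)>0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
By \eqref{eq:R}, $\eta\le Bn/(KL)\to0$ and $s^2L\le B\kappa\to0$. So $s^2t^2=o(L)$ on every interval $[0,RL]$. Lemma~\ref{lem:ext}(1) gives $\tin-\tout=\tin^0-\tout^0+o(1)$. Now apply Lemma~\ref{lem:gap} and Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
There are $\varepsilon>0$ and $x=x_n\in(0,1)$ such that, for large $n$,
\begin{equation}\label{eq:I}
KD_x\ge x\log K+(1-x)L+\varepsilon L .
\end{equation}

\emph{Bounded pairs.} Let $\ell=\log(dP/dQ)$ and $\Delta=\E_P\ell-\E_Q\ell=\E_Q[\ell(e^\ell-1)]$. Since $\ell$ is bounded, $\E_P\ell^2+\E_Q\ell^2\le C\Delta$. So \eqref{eq:R} holds with $B$ replaced by $CL/(K\Delta)$. By Jensen's inequality $D_x\le-x\E_Q\ell\le\Delta$. Hence $K\Delta\ge\varepsilon L$, which proves \eqref{eq:R}.

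Take $t=(1-x)K\Delta$ in the definition of $\tin^0$, and $t=xK\Delta$ in that of $\tout^0$. By \eqref{eq:I},
\[
\tin^0-\tout^0\ge\frac{KD_x-\log K}{(1-x)K\Delta}+\frac{KD_x-L}{xK\Delta}\ge\frac{4\varepsilon L}{K\Delta}.
\]
This suffices along subsequences on which $K\Delta/L$ is bounded. If instead $K\Delta/L\to\infty$, then \eqref{eq:R} holds with $B\to0$. The choice $t=4L$ and \eqref{eq:phi} then give $\tin^0\ge3/4-o(1)$ and $\tout^0\le1/4+o(1)$.

\emph{The PDS model.} Complementing the graph does not change $M$, so assume $p>q$. Let $d(\cdot\|\cdot)$ be the binary relative entropy, and put
\[
\psi_p(\tau)=Kd(\tau\|p)-\log K,\qquad\psi_q(\tau)=Kd(\tau\|q)-L .
\]
Jensen's inequality gives $D_x\le xd(\tau\|p)+(1-x)d(\tau\|q)$. So $\max\{\psi_p,\psi_q\}\ge\varepsilon L$ on $[q,p]$, by \eqref{eq:I}. In particular, $\psi_p(q)\ge\varepsilon L$ and $\psi_q(p)\ge\varepsilon L$. It follows that some $\tau\in(q,p)$ satisfies
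\begin{equation}\label{eq:tau}
\min\{\psi_p(\tau),\psi_q(\tau)\}\ge\varepsilon L/2 .
\end{equation}
Indeed, if $0<q<p<1$, take a point where the two functions cross. If $q=0$, then $\psi_q=\infty$ on $(q,p)$, and we take $\tau$ near $q$. If $p=1$, we likewise take $\tau$ near $p$.

For $r\in(0,1)$ we have $d(\tau\|r)\le(\tau-r)^2/(r(1-r))$. So \eqref{eq:tau} yields
\[
\max\{p(1-p),q(1-q)\}\le\frac{2K(p-q)^2}{\varepsilon L},
\]
which is the variance bound in \eqref{eq:R}. If $p-q\le1/2$, the left side is at least $(p-q)/4$, so $K(p-q)\ge\varepsilon L/8$. Otherwise $K(p-q)\ge L/2$. Since $|X|,|Y|\le1/(K(p-q))$, this proves \eqref{eq:R}.

For $r\in\{p,q\}$ and $\delta\in(0,1)$, let $\tau_r=\tau+\delta(r-\tau)$. We claim that
\begin{equation}\label{eq:shift}
d(\tau_r\|r)\ge\big(1-\delta\log(e/\delta)\big)\,d(\tau\|r).
\end{equation}
Both sides are infinite if $r\in\{0,1\}$. Otherwise put $y=\tau+z(r-\tau)$ and $\chi(z)=(r-\tau)^2z/(y(1-y))$. Then
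\[
d(\tau\|r)=\int_0^1\chi(z)\,dz,\qquad d(\tau_r\|r)=\int_0^1(1-\delta/z)_+\,\chi(z)\,dz .
\]
The function $\chi$ is increasing, because $|y-\tau|/(y(1-y))$ increases as $y$ moves away from $\tau$. Chebyshev's integral inequality for two increasing functions gives \eqref{eq:shift}.

Fix $\delta$ with $(1-\delta\log(e/\delta))(1+\varepsilon/2)>1$. By \eqref{eq:tau} and \eqref{eq:shift}, $Kd(\tau_p\|p)>\log K$ and $Kd(\tau_q\|q)>L$. Since $d(\cdot\|r)$ is the Legendre transform of the cumulant generating function of ${\rm Bern}(r)$, these inequalities imply
\[
\tin^0\ge\frac{\tau_p-q}{p-q},\qquad\tout^0\le\frac{\tau_q-q}{p-q}.
\]
The two right sides differ by $\delta$.
\end{proof}

\begin{remark}[Small planted sets]\label{rem:small}
Suppose that $K=o(n/L)$ and $\limsup\eta<1$. Then $s^2L=\kappa\eta KL/n\to0$. So the same proof shows that $\liminf I_n>1$ is again sufficient for success.

For a bounded pair we may instead take $F=dP/dQ$, which minimizes $\eta$ by Cauchy--Schwarz. Then $\eta=n/(K^2\chi^2(P\|Q))$, and \eqref{eq:R} holds with $B=CL/(K\chi^2(P\|Q))=C\eta KL/n$. If $K=o(n/L)$ and $\liminf K^2\chi^2(P\|Q)/n>1$, then $B\to0$. As above, $\tin-\tout\ge1/2-o(1)$, and the algorithm succeeds.
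\end{remark}

\section{The PDS model at the critical size}\label{sec:crit}

\begin{proof}[Proof of Theorem~\ref{thm:crit}]
Under \eqref{eq:crit}, condition \eqref{eq:R} holds and $\eta\to b/(\rho^2(a-b)^2)$. Part (3) is therefore Theorem~\ref{thm:main}(2). Let $\rho>\rho_{\rm BBP}$, so that $\kappa\to\kappa(\rho)$. With $t=xK(p-q)$, we have, uniformly for bounded $x$,
\begin{align*}
\Lambda_{\rm in}(t)&=\rho L\big[a(e^{-x}-1)+bx+b\kappa(\rho)x^2/2\big]+o(L),\\
\Lambda_{\rm out}(t)&=\rho L\big[b(e^{x}-1)-bx+b\kappa(\rho)x^2/2\big]+o(L).
\end{align*}
Since $\log K=L-o(L)$, Lemma~\ref{lem:ext}(1) gives
\begin{equation}\label{eq:Phi}
(a-b)(\tin-\tout)\to\Phi(\rho,\kappa(\rho)),\qquad (a-b)(\tin^0-\tout^0)\to\Phi(\rho,0).
\end{equation}
The second limit holds for every $\rho>0$.

The function $\Phi$ is finite and convex in $(1/\rho,\kappa)$. So both $\Phi(\rho,\kappa(\rho))$ and $\Phi(\rho,0)$ are continuous in $\rho$. For $\kappa>0$, the supremum and the infimum in its definition are attained. So $\Phi$ is then strictly increasing in $\rho$ and strictly decreasing in $\kappa$, and $\Phi(\rho,\kappa(\rho))$ is strictly increasing. The bounds $1-e^{-x}\le x\le e^x-1$ give $\Phi(\rho,\kappa)\le a-b-2\sqrt{2b\kappa/\rho}$. Hence $\Phi(\rho,\kappa(\rho))\to-\infty$ as $\rho\downarrow\rho_{\rm BBP}$. The choice $x=\rho^{-1/2}$ shows that it is positive for large $\rho$. So the root $\rho_\spec$ exists and is unique. Parts (1) and (2) follow from \eqref{eq:Phi} and Theorem~\ref{thm:main}.

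It remains to compare $\rho_\spec$ with $\rho_{\rm IT}$. Let $\tau_0=(a-b)/\log(a/b)$. Direct maximization shows that
\[
f(a,b)=\max_x\big[a(1-e^{-x})-x\tau_0\big]=\max_x\big[x\tau_0-b(e^x-1)\big].
\]
Let $x_1,x_2>0$ be the optimizers in $\Phi$ at $\rho=\rho_\spec$. Dropping the two terms that contain $\kappa$, we get
\[
0=\Phi(\rho_\spec,\kappa(\rho_\spec))<\Big(f(a,b)-\frac1{\rho_\spec}\Big)\Big(\frac1{x_1}+\frac1{x_2}\Big).
\]
Thus $\rho_\spec>1/f(a,b)$.
\end{proof}

\section{Spectral submatrix localization}\label{sec:SL}

Here $M=\theta vv^\top+G$, where $\theta=\mu K/\sqrt n$ and $G$ is a GOE matrix with density proportional to $e^{-n\tr G^2/4}$. Orient $u$ so that $\gamma=\ip uv\ge0$, and let $\beta=\sqrt{1-\gamma^2}$.

\begin{lemma}\label{lem:GOE}
Suppose that $\theta\to\theta_0\in[0,\infty]$.
\begin{enumerate}
\item If $\theta_0>1$, then $\gamma^2/\beta^2=(1+\op(1))(\theta^2-1)$.
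\item If $\theta_0=1$, then $\gamma=\op(1)$.
\item If $\theta_0<1$, then $\gamma^2=\Op(1/n)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:SL}]
We may assume that $\theta\to\theta_0\in[0,\infty]$. Let $b_n=\sqrt{2\log K}+\sqrt{2\log n}$. Then $\mu=\mu_\spec$ corresponds to $\theta^2=1+Kb_n^2/n$.

The law of $M$ is invariant under orthogonal maps that fix $v$. Hence $u=\gamma v+\beta y$, where $y$ is uniform on the unit sphere of $v^\perp$ and independent of $\gamma$. Realize $y$ by normalizing $\zeta-\ip\zeta vv$, where $\zeta$ is a standard Gaussian vector. Then $u$ is a positive multiple of $\zeta+\nu\xi$, with
\[
\nu=(1+\op(1))\frac\gamma\beta\sqrt{\frac nK}+\op(1).
\]
We have $\max_{i\notin\St}\zeta_i-\min_{i\in\St}\zeta_i=(1+\op(1))b_n$, and the same holds for $-\zeta$. So w.h.p.\ the $K$ largest entries of $-u$ do not form $\St$. Whether those of $u$ do is decided by comparing $\nu$ with $(1+\op(1))b_n$.

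Suppose that $\theta^2\ge(1+\varepsilon)^2(1+Kb_n^2/n)$. Lemma~\ref{lem:GOE}(1) gives $\nu\ge(1+\varepsilon-\op(1))b_n$, so it remains to check the orientation. The same lemma shows that $\gamma$ is bounded away from $0$ w.h.p., and that $\beta^2K/n=\op(1)$. Since $\|y\|_3=\Op(n^{-1/6})$ and $\|v\|_3=K^{-1/6}$, we get $\|\beta y\|_3=\op(\|\gamma v\|_3)$. Hence $\sum_iu_i^3>0$ w.h.p., and the algorithm succeeds.

Suppose that $\theta^2\le(1-\varepsilon)^2(1+Kb_n^2/n)$. If $\theta_0>1$, then $\nu\le(1-\varepsilon+\op(1))b_n$. If $\theta_0=1$, then $Kb_n^2/n$ is bounded away from $0$, so $\nu=\op(b_n)$. If $\theta_0<1$, then $\nu=\op(1)$. In each case the algorithm fails.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:GOE}]
For fixed $\theta>0$, it is known that $\gamma^2\to(1-\theta^{-2})_+$ in probability, and that $\lambda=\lambda_1(M)\to2$ if $\theta\le1$~\cite{BGN}. For fixed $G$, the overlap $\gamma^2$ is the derivative of the convex function $\theta\mapsto\lambda$, so it is nondecreasing in $\theta$. This gives (2), and (1) for finite $\theta_0$.

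Suppose that $\theta\to\infty$. Let $G_\perp$ be the compression of $G$ to $v^\perp$, and let $h$ be the projection of $Gv$ on $v^\perp$. Then $\beta/\gamma=\|(\lambda-G_\perp)^{-1}h\|$. Since $\lambda=\theta+\Op(1)$, $\|G_\perp\|=\Op(1)$ and $\|h\|=1+\op(1)$, this completes (1).

For (3), we compare with the null law $\theta=0$. Under the null law, $u$ is uniform up to sign and independent of $\lambda$. So $x=\gamma^2$ has a ${\rm Beta}(\frac12,\frac{n-1}2)$ density, which is at most
\begin{equation}\label{eq:beta}
C\sqrt{n/x}\,\exp\big(-\tfrac n2(x+x^2/2)\big).
\end{equation}
By the joint eigenvalue density of the GOE, given $(\lambda,u)$, the compression $M'$ of $M$ to $u^\perp$ has density proportional to $\Psi(M')e^{-n\tr (M')^2/4}$, where $\Psi(M')=\prod_k(\lambda-\lambda_k(M'))_+$.

The likelihood ratio of the spiked law to the null law is $\exp(n\theta\,v^\top Mv/2-n\theta^2/4)$. Write $v^\top Mv=x\lambda+(1-x)\tilde v^\top M'\tilde v$ with a unit vector $\tilde v\in u^\perp$, and put $\theta'=\theta(1-x)$. Completing the square shows that, under the null law,
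\[
\E\big[e^{n\theta'\tilde v^\top M'\tilde v/2}\,\big|\,\lambda,u\big]
=e^{n(\theta')^2/4}\,\frac{\E\,\Psi(G'+\theta'\tilde v\tilde v^\top)}{\E\,\Psi(G')}\le e^{n(\theta')^2/4}.
\]
Here $G'$ has density proportional to $e^{-n\tr(G')^2/4}$. The inequality holds because adding a positive semidefinite matrix cannot increase $\Psi$. So the likelihood ratio of the pair $(\lambda,x)$ is at most
\[
\exp\big(\tfrac n2(\theta x\lambda-\theta^2x+\theta^2x^2/2)\big).
\]
Let $\delta=(1-\theta_0)^2/2$. Combining this bound with \eqref{eq:beta}, we find that on the event $\{\lambda\le2+\delta\}$ the density of $x$ under the spiked law is at most
\[
C\sqrt{n/x}\,\exp\big(-\tfrac n2((1-\theta)^2-\delta)x\big).
\]
That event holds w.h.p., since $\lambda$ is nondecreasing in $\theta$. Hence $x=\Op(1/n)$.
\end{proof}

\section{Failure of the SDP above the spectral threshold}\label{sec:SDP}

In this section $A$ has zero diagonal, and $e(i)=\sum_{j\in\St}A_{ij}$. We use the following deterministic result.

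\begin{theorem}[{\cite[Theorem~2]{HWXsdp}}]\label{thm:HWX}
Let $Z\succeq0$ be an entrywise nonnegative matrix supported on $(\St)^c\times(\St)^c$, with $\tr Z=1$ and $r=\mathbf 1^\top Z\mathbf 1\le K$. If $\xi\xi^\top$ is a maximizer of the SDP, then
\[
\min_{i\in\St}e(i)-\Big(1-\frac rK\Big)\max_{i\notin\St}e(i)\ge\ip AZ .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:SDP}]
(1) Fix $\varepsilon>0$ and an integer $h$, and let $k=\lfloor(1-\varepsilon)bL^2\rfloor$. W.h.p.\ the graph on $(\St)^c$ contains a complete $k$-ary tree of depth $h$. Indeed, in a breadth-first construction, each of the $L^{O(1)}$ explored vertices has at least $k$ unused neighbors, except with probability $e^{-cL^2}$.

Let $y$ equal $k^{-j/2}$ at depth $j$ of the tree and $0$ off the tree, and let $Z=yy^\top/(h+1)$. Then $\tr Z=1$, $r\le L^{O(1)}$ and $\ip AZ\ge2h\sqrt k/(h+1)$. By Remark~\ref{rem:genie} and \eqref{eq:Phi}, the left side in Theorem~\ref{thm:HWX} is $(\rho\Phi(\rho,0)+\op(1))L$. Since $\varepsilon$ and $h$ are arbitrary, the SDP fails unless
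\begin{equation}\label{eq:nec}
\rho\,\Phi(\rho,0)\ge2\sqrt b .
\end{equation}

We show that \eqref{eq:nec} implies $\rho>\rho_\spec$. Let $\eta_0=b/(\rho^2(a-b)^2)$. The inequalities $1-e^{-x}\le x$ and $e^x-1\ge x+x^2/2$, together with \eqref{eq:nec}, give
\[
2\sqrt{\eta_0}\,(a-b)\le\Phi(\rho,0)\le a-b-\sqrt{2b/\rho}.
\]
Hence $\eta_0<1/4$ and $\sqrt{2b/\rho}\le(a-b)(1-2\sqrt{\eta_0})$.

For convex functions $\phi$ with $\phi(0)=0$, the functional $\inf_{x>0}(\phi(x)+1/\rho)/x$ is subadditive in $\phi$. To see this, evaluate it at the smaller of two near-optimizers, and use that $\phi(x)/x$ is nondecreasing. Its value at $\phi(x)=b\kappa x^2/2$ is $\sqrt{2b\kappa/\rho}$. Since $\kappa(\rho)=\eta_0/(1-\eta_0)$, we obtain
\[
\Phi(\rho,\kappa(\rho))\ge\Phi(\rho,0)-2\sqrt{2b\kappa(\rho)/\rho}
\ge2\sqrt{\eta_0}\,(a-b)\Big(1-\frac{1-2\sqrt{\eta_0}}{\sqrt{1-\eta_0}}\Big)>0 .
\]
So the set of $\rho$ satisfying \eqref{eq:nec} is contained in $(\rho_\spec,\infty)$. It is closed by continuity, and it contains all large $\rho$. Its minimum is the required $\rho_1$.

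(2) Fix $\varepsilon>0$ and let $N=n-K$. Adding an independent $N(0,2)$ diagonal to the minor of $A$ on $(\St)^c$ gives an unnormalized GOE matrix. Let $\Pi$ be the projector on its top $k=\lceil\delta N\rceil$ eigenvectors. The added diagonal has norm $\Op(\sqrt L)$. So for a small constant $\delta$, the semicircle law gives $\ip A\Pi\ge(2-\varepsilon)k\sqrt n$ w.h.p.

The range of $\Pi$ is uniformly distributed. Apply concentration on the sphere to the quadratic forms of $\Pi$ at $(\mathbf e_i\pm\mathbf e_j)/\sqrt2$, where the $\mathbf e_i$ are the coordinate vectors. It shows that w.h.p.\ $\max_{i\ne j}|\Pi_{ij}|\le\pi_n:=C\sqrt{L/n}$. Let
\[
Z=\frac{\Pi+\pi_n\mathbf 1\mathbf 1^\top}{k+\pi_nN},
\]
with $\mathbf 1$ restricted to $(\St)^c$. W.h.p.\ this matrix is nonnegative, with $r=O(\sqrt{nL})=o(K)$ and $\ip AZ\ge(2-2\varepsilon)\sqrt n$.

The variables $e(i)$, $i\notin\St$, are i.i.d.\ $N(0,K)$. The variables $e(i)$, $i\in\St$, have the joint law of $(K-1)\mu+\sqrt{K-2}\,\zeta_i+\zeta_0$, for independent standard Gaussians $\zeta_0,\zeta_i$. So the left side in Theorem~\ref{thm:HWX} is at most $K\mu-(1-\op(1))K\mu_1$. Hence the SDP fails if $\limsup\mu/(\mu_1+2\mu_2)<1$. Finally,
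\[
\frac{(\mu_1+2\mu_2)^2}{\mu_\spec^2}\ge1+\frac{3\mu_2^2}{\mu_1^2+\mu_2^2},\qquad \frac{\mu_1^2}{\mu_2^2}\le\frac{8KL}{n}.
\]
The right side of the first inequality is bounded away from $1$ when $K=O(n/L)$, and tends to $4$ when $K=o(n/L)$.
\end{proof}

\end{document}
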